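# Cutting Planes for Max-Cut Bring Back the Cubic Layer: Tight Worst-Case Bounds for Equivariant Tuple Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact Max-Cut solvers owe much of their speed to triangle and pentagonal inequalities. Chen et al. (2026) learn the basic semidefinite programming (SDP) bound with a graph neural network whose layers cost $O(n^2+ne)$ instead of $O(n^3)$, and they leave the inclusion of cutting planes open. We show that, in the worst case, this saving cannot survive their inclusion. We consider deterministic equivariant networks that join and aggregate tables of vertex tuples, with any depth and any learned sparsity pattern. On weighted graphs with at most $5n$ edges, attaining the triangle bound takes tables of size $\Theta(n^3)$, and attaining the pentagonal bound takes size $\Theta(n^5)$. On our instances the inequalities close the entire SDP gap, while smaller networks close none of it. This holds even if the network only chooses tuples and an exact solver adds every valid inequality on them. Inside branch and bound with contraction branching, the sparse architecture of Chen et al. needs $2^{\Omega(n)}$ nodes on instances whose triangle bound is exact at the root.

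## 1 Introduction

Branch and bound is only as effective as its bounds. For *Max-Cut*, the leading SDP-based solvers start from the Goemans–Williamson relaxation [1] and tighten it with *triangle inequalities* [2, 3], and sometimes with *pentagonal* and larger ones [4].

Chen, Qian, Morris, Lodi and Li [5] replace the SDP solver by a *graph neural network* (GNN) whose output is shifted to a dual-feasible point. They give a dense architecture, MC-MPNN, with $O(n^3)$ messages per layer, and a sparse one, $\delta$-MC-MPNN, with $O(n^2+ne)$. Both target the basic relaxation. On their `w01_100` benchmark, the neural solver evaluates about $3\cdot10^5$ nodes on average, whereas BiqCrunch with triangle inequalities evaluates four. They therefore propose extending the architecture to these inequalities.

Such an extension looks affordable, because classical solvers keep only a few inequalities at a time. One might hope that a sparse network could learn where they lie, or could output a stronger valid bound without naming them.

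**Contributions** We rule out both hopes in the worst case. The results concern *tuple networks*, a class of deterministic equivariant architectures that contains both networks of [5].

1. On weighted graphs with at most $5n$ edges, the triangle bound needs tables of size $\Theta(n^3)$ and the pentagonal bound needs size $\Theta(n^5)$. Below these thresholds, the network can fail to improve on the basic SDP even though the inequalities give the exact optimum.
2. A few dense layers do not repair a sparse backbone. A network of size $O(n^3)$ that outputs the triangle bound, directly or through radial projection, needs $\Omega(\log n)$ nearly cubic tables.
3. Under any contraction branching rule, $\delta$-MC-MPNN can need $2^{\Omega(n)}$ nodes when the triangle bound is exact. The same holds for MC-MPNN and the pentagonal bound.
4. For bounds read directly from these two networks, losses of more than 8% and of 4% already occur on 36 and 40 vertices, respectively.

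*The two architectures of [5] thus part ways at the first family of cutting planes. The dense one is expressive enough for triangle inequalities, has the optimal layer size for them, and fails on pentagonal inequalities.*

### 1.1 Related work

**GNNs and logic for SDPs** Besides [5], the closest work is by Qian and Morris [6]. They show that a folklore Weisfeiler–Leman (WL) refinement with one node per constraint represents the solutions of linear SDPs. For our relaxations this already suggests the upper bound $O(n^k)$. Our proof of that bound removes the constraint nodes, using known averaging arguments [7, 8]. The negative results of [6] concern particular update rules on general SDPs. Dawar and Wang [9] and Atserias and Ochremiak [10] relate SDP hierarchies to counting logic up to a constant factor in the number of variables. This does not determine the exponent for a given family of inequalities.

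**Sparse higher-order GNNs** Local versions of higher-order WL were developed in [11]. Zhang et al. [12] prove that localized versions of 2-FWL distinguish fewer graphs than 2-FWL, and [13] restricts triples to biconnected components. These works analyze fixed sparsity patterns. Our lower bound covers all patterns in the model at once and concerns the value of the resulting bound.

**Branching and cutting** Adding all valid inequalities on chosen vertex sets is the exact subgraph approach; see [14]. Disjoint copies are a standard way to separate branching from cutting [15]. Cheng and Basu [16] give tree-size lower bounds for learned decisions in linear branch and cut.

**Techniques** Our graphs follow Cai, Fürer and Immerman [17], and we analyze them through the connection with treewidth [18, 19]. The basic gadget uses the fact that a Boolean function of two variables is bent [20] exactly when it has odd weight. Deriving a counting contradiction from parity equations has a precedent in [21]. Tuple networks are close to the tensor languages of [22]. Orbit counting comes from symmetric circuits [23], and our replication scheme is modeled on size bounds for joins [24, 25].

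### 1.2 Background

**Max-Cut and its relaxations** Let $G$ have vertex set $V$, weighted adjacency matrix $C$ and Laplacian $L$. Write $\mathrm{mc}(G)$ for its maximum cut value and
$$\mathrm{sdp}(G)=\max\{\langle L/4,X\rangle : X\succeq0,\ \mathrm{diag}(X)=\mathbf 1\}.$$
The *cut polytope* consists of the matrices $\mathbb E[xx^\top]$ for random $x\in\{\pm1\}^V$.

Fix an odd $k\ge3$. Let $t$ be a $k$-tuple of distinct vertices, and let $b\in\{0,\pm1\}^k$ have an odd number, at least three, of nonzero entries. An odd number of signs cannot sum to zero, so the cut polytope satisfies
$$\sum_{p,q}b_pb_qX_{t_pt_q}\ge1. \tag{1}$$
Using the unit diagonal, rescale (1) to $\langle A_{t,b},X\rangle\ge-1$, where $A_{t,b}$ is symmetric with zero diagonal. Adding all these inequalities to the SDP gives the *$k$-gonal bound* $\mathrm{gon}_k(G)$. The triangle bound is $\mathrm{gon}_3$ and the pentagonal bound is $\mathrm{gon}_5$. The dual minimizes $\sum y_i+\sum\gamma_{t,b}$ subject to $\gamma\ge0$ and
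$$S:=\mathrm{Diag}(y)-L/4-\sum\gamma_{t,b}A_{t,b}\succeq0. \tag{2}$$

**The architectures of [5]** Both keep a symmetric color $v_{ij}$ for each pair, initialized from $(C_{ij},\mathbb I_{i=j})$. MC-WL refines it by the multiset of unordered pairs $\{v_{iu},v_{uj}\}$ over all $u$. The sparse rule $\delta$-MC-WL uses only the pairs $(v_{iu},C_{uj})$ with $C_{uj}\ne0$, and their mirror images. MC-MPNN and $\delta$-MC-MPNN are the neural versions.

**Branch and bound** A branching step imposes $x_i=x_j$ in one child and $x_i=-x_j$ in the other, and contracts the two vertices. Each subproblem is a Max-Cut instance plus a constant. For integer weights, a node is pruned when its bound is less than the incumbent value plus one.

## 2 The cost of learning strengthened bounds

All proofs are in Appendix A.

### 2.1 Tuple networks

A *table* of arity $r$ assigns to each $t\in V^r$ either a value or the symbol $\bot$. It *contains* the tuples not mapped to $\bot$. A *tuple network* is a finite sequence of tables. The first maps $(i,j)$ to $(C_{ij},\mathbb I_{i=j})$. Each later table is obtained from earlier ones by one of two operations.

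- **Join:** $T(t)=f(T_1(t^1),\dots,T_s(t^s))$. Each $t^i$ is a fixed list of coordinates of $t$, and $f$ is any function, which may read or return $\bot$.
- **Aggregation:** $T(t)$ is the multiset of the values $T'(t,t')\neq\bot$ over all $t'$, or $\bot$ if there are none.

The network may depend on $n$. Its *inputs* are the weighted graphs with at most $n$ vertices and $5n$ edges. The *size* of a table is the largest number of tuples it contains on any input. The size of the network is that of its largest table.

Depth, arity and precision are unrestricted. A join is charged only for the tuples that it keeps, so the sparsity pattern may be learned and may change between layers. MC-MPNN uses tuples of length at most three. The tables of $\delta$-MC-MPNN contain only tuples of length at most two and triples that include an edge.

We allow three ways to obtain a bound from a network.

- A **readout bound** is the value of a table of arity zero. It must be at least $\mathrm{mc}$ on every input, but needs no certificate.
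- A **projection bound** reads $y$ from a unary table and $\gamma\ge0$ from a $k$-ary table, with $\gamma_{t,b}=0$ for absent tuples. It equals $\sum y_i+\sum\gamma_{t,b}+|V|\max\{0,-\lambda_{\min}(S)\}$. This is the radial projection of [5], applied to (2).
- A **selection bound** is the exact SDP optimum after adding every inequality that is valid for the cut polytope and supported within one tuple of some table.

By weak duality, a projection bound is never below the selection bound of the same network.

### 2.2 Tight bounds on layer size

Define $\mathrm{MC}_k$-WL by the update
$$v_{ij}\leftarrow\mathrm{hash}\Big(v_{ij},\ \{\!\{(v_{t_pt_q})_{p<q}: t\in V^k,\ \{t_1,t_2\}=\{i,j\}\}\!\}\Big).$$
For $k=3$ this is MC-WL.

**Theorem 2.1.** *Let $k\ge3$ be odd, and let $X^*$ be the optimal solution of the $k$-gonal relaxation with least Frobenius norm. Then $X^*$ is constant on each stable color class of $\mathrm{MC}_k$-WL. Moreover, $\mathrm{MC}_k$-WL followed by one vertex head and one $k$-tuple head gives a tuple network of size at most $n^k$ whose projection bound equals $\mathrm{gon}_k$ on all graphs with at most $n$ vertices.*

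The predicted dual solution is already feasible, so summing it gives $\mathrm{gon}_k$ as a readout too. Our main result is the converse.

**Theorem 2.2.** *Let $K$ be a loopless, 4-regular, 4-edge-connected multigraph with an odd number $k\geq 3$ of vertices and treewidth $\tau$. There is $\varepsilon>0$ such that for every $m\ge1$ some graph $G_m$, with $n=k(48m^2+24m)$ vertices, at most $5n$ edges and positive integer weights, has the following properties.*

1. *$\mathrm{mc}(G_m)=\mathrm{gon}_k(G_m)=(1-\varepsilon)\,\mathrm{sdp}(G_m)$.*
2. *For every tuple network of size less than $m^{2(\tau+1)}$, all readout, projection and selection bounds on $G_m$ are at least $\mathrm{sdp}(G_m)$.*

The triangle with doubled edges has $k=3$ and $\tau=2$. The complete graph $K_5$ has $k=5$ and $\tau=4$. Hence the triangle bound needs size at least $(n/216)^3$ and the pentagonal bound at least $(n/360)^5$. Both match Theorem 2.1 up to constants.

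For large odd $k$, a random 4-regular graph is 4-connected [26] and an expander [27] with high probability, and so has treewidth $\Omega(k)$ [28]. The required size is then $n^{\Theta(k)}$.

The graph $G_m$ encodes contradictory parity equations, one per vertex of $K$. Each equation says that four linear forms take values $\pm1$. In an optimal SDP solution, suitable forms from the $k$ equations sum to zero, which violates (1). Omitting the forms of any one equation leaves a point of the cut polytope. We then replicate the variables so that the graph stays sparse, while any tuple that could locate the contradiction has a large orbit.

### 2.3 Few dense layers

A natural compromise is to keep the sparse backbone and add a few dense layers or a dense head.

**Theorem 2.3.** *For all integers $R\ge0$ and $m\ge1$, there is a graph with $n\le2^{R+10}m^2$ vertices, at most $5n$ edges and positive integer weights on which $\mathrm{mc}=\mathrm{gon}_3<\mathrm{sdp}$ and the following holds. If a tuple network has size less than $m^8$ and at most $R$ tables of size $m^6$ or more, then its readout bounds and its projection bounds with $k=3$ are at least $\mathrm{sdp}$.*

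Fix $0<\eta<1$ and take $R=\lfloor(\eta/4)\log_2n\rfloor$, with $m$ as large as permitted. It follows that a network of size $O(n^3)$ that attains the triangle bound in either of these two ways has $\Omega(\eta\log n)$ tables of size at least $n^{3-\eta}$.

### 2.4 Consequences for branch and bound

**Theorem 2.4.** *In the setting of Theorem 2.2, take $M$ disjoint copies of $G_m$. The $k$-gonal bound of this instance is exact. Suppose that all node bounds are readout, projection or selection bounds, and that one of the following holds.*

1. *The networks have size less than $m^{2(\tau+1)}$.*
2. *$K$ is the doubled triangle, and all tables contain only tuples of length at most two or triples that include an edge.*
3. *$K=K_5$, and all tables have arity at most four.*

*Then branch and bound evaluates at least $2^{\varepsilon M/4}$ nodes, for every contraction branching rule, node order and incumbent.*

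With $m=1$, cases 2 and 3 give $2^{\Omega(n)}$ nodes for $\delta$-MC-MPNN and MC-MPNN, with arbitrary heads on their own tuples. On the instances of case 2, MC-WL with a triple head prunes the root once an optimal cut is known. For $k\in\{3,5\}$ and fixed $0<\eta<1$, case 1 gives $2^{\Omega(n^{\eta/k})}$ nodes for networks of size $n^{k-\eta}$.

## 3 Small instances

The constants above are poor, which raises two questions.

**Q1** Can the sparse architecture lose a visible part of the triangle bound on a small graph?

**Q2** Can the dense architecture lose a visible part of the pentagonal bound on a small unweighted graph?

### 3.1 Instance design

For each vertex $u$ of $K$, create eight vertices $(u,a)$. Here $a$ assigns signs to the four edges at $u$. The product of these signs is $+1$ in the graph $G$ and $-1$ in the graph $H$.

For **Q1**, let $K$ be the doubled triangle. Add vertices $(f,\sigma)$ for each edge $f$ and each $\sigma=\pm1$. Whenever $f$ meets $u$, join $(u,a)$ to $(f,\sigma)$ with weight $-a_f\sigma$.

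For **Q2**, let $K=K_5$. Join $(u,a)$ to $(v,b)$ when $u\ne v$ and $a_{uv}=-b_{uv}$.

### 3.2 Results

**Proposition 3.1.** *In each row below, the architecture has the same readout on $G$ and $H$ at every depth. Hence every valid readout on $G$ is at least $\mathrm{sdp}(G)$.*

| Architecture | Vertices | $\mathrm{sdp}(G)$ | $\mathrm{mc}(H)$ | Strengthened bound on $G$ |
|---|---|---|---|---|
| $\delta$-MC-MPNN | 36 | 48 | $\ge48$ | $\mathrm{gon}_3\le8\sqrt{30}<43.9$ |
| MC-MPNN | 40 | 200 | $\ge200$ | $\mathrm{gon}_5=\mathrm{mc}=192$ |

## 4 Conclusion

For tuple networks, the worst-case layer size needed for the triangle and pentagonal bounds is of the same order as the number of inequalities, even on graphs with linearly many edges. A network of this kind that matches the triangle bound on all such graphs must give up the sub-cubic layer of [5].

**Limitations and possible future directions** The lower bounds use highly symmetric instances and say nothing about Erdős–Rényi benchmarks. They do not cover random features or arbitrary tie-breaking, which makes symmetry breaking a natural next step. The gap $\varepsilon$ is small, and the instances of Theorem 2.4 are easy for a solver that splits connected components when $m=1$. Theorem 2.1 concerns expressivity and gives no guarantee about training. For $k\ge7$, we do not determine the exact exponent.

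## A Omitted proofs

### A.1 Proof of Theorem 2.1

Let $\mathcal W$ be the space of matrices that are constant on the stable color classes, and let $P$ be the orthogonal projection onto it. The space contains $I$ and $C$. It contains $L$ because $v_{ii}$ determines the multiset of colors in row $i$. It is closed under squaring because $v_{ij}$ determines the multiset of pairs $\{v_{iu},v_{uj}\}$. By polarization, it contains all polynomials in each of its elements.

**Fact 1.** *$P$ preserves positive semidefiniteness.* Let $X\succeq0$, and let $N\succeq0$ be the negative part of $PX$. Then $N$ is a polynomial in $PX$, so $N\in\mathcal W$ and
$$0\le\langle X,N\rangle=\langle PX,N\rangle=-\|N\|_F^2.$$

Group the $k$-tuples into classes by their lists $(v_{t_pt_q})_{p<q}$.

**Fact 2.** *$PA_{t,b}$ is the average of $A_{t',b}$ over the class of $t$.* By stability, the number of $t'$ in this class with $\{t'_p,t'_q\}=\{i,j\}$ depends only on $v_{ij}$. For uniform $t'$, the pair $\{t'_p,t'_q\}$ is therefore uniform on its color class. This is exactly the averaging performed by $P$.

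By these facts, $PX$ is feasible whenever $X$ is, and has the same objective value. Minimality of the norm gives $PX^*=X^*$.

The dual optimum is attained and equals $\mathrm{gon}_k$, since $I$ is strictly feasible. Take an optimal $(y,\gamma)$. Average $y$ over diagonal color classes and, for each $b$, average $\gamma_{t,b}$ over tuple classes. This preserves the objective and replaces $S$ by $PS\succeq0$. Hence some optimal dual solution is a function of the colors.

It remains to choose one function for all graphs. After $2n^2$ rounds, the joint coloring of any two graphs with at most $n$ vertices is stable. Suppose that they share a color. The color $v_{ij}$ determines $\{v_{ii},v_{jj}\}$, and each diagonal color determines the multiset of colors in its row. So the two graphs have the same colors with the same multiplicities, and by stability the same tuple counts.

Matching equal colors identifies their spaces $\mathcal W$. This identification preserves $L$, the class sums of the $A_{t,b}$, and squares. It therefore preserves positive semidefiniteness, because the positive semidefinite elements of $\mathcal W$ are its squares. A color-defined dual solution for either graph is thus feasible for the other, with the same value. Fixing one optimal solution for each equivalence class of graphs defines the heads. ∎

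### A.2 A quadratic form that encodes parity

Fix $K$ as in Theorem 2.2 and a subdivision $\Sigma$ of $K$. We take $\Sigma=K$ except in the proof of Theorem 2.3. Call the vertices of $\Sigma$ *sites* and its edges *links*. The vertices of $K$ are the *main sites*. The edges of $K$, which are paths in $\Sigma$, are *routes*.

In this subsection, variables take unit vectors as values. Signs are the one-dimensional case.

**Gadgets** Let $\mathcal E$ be the set of the eight vectors in $\{\pm1\}^4$ with product $1$. A *gadget* with inputs $x_0,\dots,x_3$ has four new *auxiliary* variables. We write them as $p_a$ for $a\in\mathcal E$, with the convention $p_{-a}=-p_a$. Put $w_j=\frac14\sum_{a\in\mathcal E}a_jp_a$. Representatives of the four pairs $\pm a$ form a Hadamard matrix, so
$$p_a=\tfrac12\sum_ja_jw_j,\qquad\sum_j\|w_j\|^2=4. \tag{3}$$
The *defect* of the gadget is
$$\sum_j\|w_j-x_j\|^2=8-\sum_{\pm a}\sum_ja_j\langle p_a,x_j\rangle .$$
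It can be made zero exactly when all the vectors $\frac12\sum_ja_jx_j$ have unit length. This holds for orthonormal inputs. For signs, it holds exactly when $x_0x_1x_2x_3=-1$.

**The system** For each link $\ell$ and each end $u$ of it, create a *port* $z_{u\ell}$ and three *shares* $s^1_{u\ell},s^2_{u\ell},s^3_{u\ell}$ at the site $u$. Then add the following.

- Each quadruple $(z_{u\ell},s^1_{u\ell},s^2_{u\ell},s^3_{u\ell})$ gets a *port gadget* at $u$.
- For each link $\ell=uv$ and each $j$, a *wire* joins $s^j_{u\ell}$ and $s^j_{v\ell}$.
- Each main site gets a *site gadget* on its four ports.
- At every other site, a wire joins the two ports.

Fix a link $\ell^*$ with a main end $u^*$. Let $s$ and $s'$ be its first shares, with $s$ at $u^*$. Their wire is *weak*, and all other wires are *strong*. Let $D$ be the sum of all gadget defects and of $\|x-x'\|^2$ over the strong wires $xx'$.

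**Lemma A.1.**

1. *Some assignment of signs has $D=0$ and $s=-s'$.*
2. *Some assignment of vectors has $D=0$ and $s=s'$, and its Gram matrix lies in the cut polytope once the auxiliary variables of any one site gadget are deleted.*
3. *There is a positive integer $W$, depending only on $\Sigma$, such that every assignment satisfying (1) has $\|s+s'\|^2\le2WD$.*

*Proof.* Introduce one sign for each route, common to all its ports, and one sign for each share wire, common to both ends. The two port gadgets of a link then impose the same parity equation. Each site gadget imposes one more.

Omit the equation of one main site. Every nonempty product of the remaining equations involves at least three signs. Indeed, if it uses a link equation, it involves the three shares of that link. Otherwise it involves the routes of a nontrivial cut of $K$, of which there are at least four. The remaining equations are therefore independent and solvable, and distinct signs are uncorrelated in a uniformly random solution.

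For part 1, omit the equation of $u^*$ and take any solution. The product of the ports at $u^*$ is $(-1)^{k-1}=1$. Negating $z_{u^*\ell^*}$ and $s$ satisfies every gadget and breaks only the weak wire.

For part 2, replace the route signs and share signs by orthonormal vectors, and put $p_a=\frac12\sum_ja_jx_j$ in every gadget. Now omit any one site gadget. The same linear formulas, applied to a uniformly random solution of the remaining equations, give signs. Their second moments equal the Gram matrix of the remaining variables.

For part 3, write $\alpha\approx\beta$ when $\|\alpha-\beta\|^2=O(D)$. All implied constants depend only on $\Sigma$. We write $\circ$ for the coordinatewise product.

*Step 1: an averaged triangle inequality.* Consider two gadgets with vectors $p,w$ and $p',w'$. Let $x_j$ be an input of the first, and let $\chi\in\mathcal E$ have exactly two negative entries, one of them $\chi_j$. By (1),
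$$\|p_a-p'_{a\circ\chi}-a_jx_j\|^2\ge1 .$$
Substitute (3) and average over $a\in\mathcal E$. The coordinates of $a$ are uncorrelated, so
$$\|w_j+w_j'-2x_j\|^2+\sum_{i\ne j}\|w_i-\chi_iw_i'\|^2\ge4. \tag{4}$$

*Step 2: norms.* Let the two gadgets coincide and let $\chi_i=\chi_j=-1$. Then (4) gives $\|w_i\|^2\ge1-\|w_j-x_j\|^2\ge1-D$. This holds for every $i$, so (3) gives $\|w_i\|^2\le1+3D$. Any two such vectors $w,w'$, from any gadgets, therefore satisfy
$$\|w+w'\|^2+\|w-w'\|^2\le4+12D. \tag{5}$$

*Step 3: links.* Apply (4) to the two port gadgets of a link, with $j=2$ and $\chi=(-1,1,-1,1)$. The second and third share wires are strong, so
$$\|w_0+w_0'\|^2+\|w_1-w_1'\|^2\ge4-O(D). \tag{6}$$
On a link other than $\ell^*$ we have $w_1\approx w_1'$. Then (5) and (6) give $w_0\approx w_0'$, so the two ports of the link are related by $\approx$.

*Step 4: the $k$-gonal inequalities.* Orient $K$ along an Euler tour. Choose $\xi\in\{\pm1\}^{E(K)}$ uniformly, subject to having product $1$ at every vertex. Since $K$ has no cut of size two, distinct coordinates of $\xi$ are uncorrelated. Put $a^u_f=\xi_f$ if $f$ leaves $u$, and $a^u_f=-\xi_f$ if $f$ enters $u$. Exactly two routes enter $u$, so $a^u\in\mathcal E$.

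Write $p^u_a$ and $w_{uf}$ for the vectors of the site gadget at $u$. By (3),
$$\sum_up^u_{a^u}=\tfrac12\sum_{f=(u,v)}\xi_f(w_{uf}-w_{vf}).$$
The left side has squared norm at least $1$ by (1). Averaging over $\xi$ gives
$$\sum_{f=(u,v)}\|w_{uf}-w_{vf}\|^2\ge4. \tag{7}$$

*Step 5: the weak wire.* By Step 3, all terms of (7) are $O(D)$, except that of the route $f$ containing $\ell^*$. For this route, (5) gives $w_{uf}\approx-w_{vf}$. Follow the route from both ends to $\ell^*$, using Step 3 on its other links. We obtain $w_0\approx-w_0'$ for the port gadgets of $\ell^*$. Now (6) and (5) give $w_1\approx-w_1'$, and hence $s\approx-s'$. ∎

Let $\kappa$ be eight times the number of gadgets plus twice the number of strong wires. Define
$$q_\pm=\pm\langle s,s'\rangle+W(\kappa-D).$$
The constants cancel, so each form is a sum of terms $B_{xx'}\langle x,x'\rangle$ over pairs of distinct variables, with integer coefficients.

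Both forms are at most $W\kappa+1$. By Lemma A.1, $q_-$ attains this value on signs and $q_+$ attains it on vectors. Under (1),
$$q_+=W\kappa-1+\tfrac12\|s+s'\|^2-WD\le W\kappa-1,$$
and the sign assignment of Lemma A.1 gives equality.

### A.3 From the forms to sparse graphs

Let $\Omega$ be the group of maps $\omega$ from sites to $\mathbb Z_m^2$. For a port or auxiliary variable $x$ at $u$, put $\pi_x(\omega)=\omega_u$. For a first, second or third share at $u$, let $\pi_x(\omega)$ be, respectively, the first coordinate of $\omega_u$, its second coordinate, or their sum. Any two of these three values determine $\omega_u$.

Build $G=G_m$ from $q_+$ and $H$ from $q_-$ as follows.

- The vertices are the triples $(x,\sigma,\iota)$, where $x$ is a variable, $\sigma=\pm1$, and $\iota\in\pi_x(\Omega)$.
- For each term $B_{xx'}\neq 0$ and each index pair $(\iota,\iota')$ of the form $(\pi_x(\omega),\pi_{x'}(\omega))$, join $(x,\sigma,\iota)$ to $(x',\sigma',\iota')$ with weight $|B_{xx'}|$ whenever $\sigma\sigma'B_{xx'}<0$.
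- Join $(x,+,\iota)$ to $(x,-,\iota)$. The weight $\Lambda_x$ of this edge is the total weight of the other edges at $(x,+,\iota)$.

Every term has exactly $m^2$ index pairs. For a term within a site, they correspond to the values of $\omega_u$. For a share wire, they form all of $\mathbb Z_m\times\mathbb Z_m$.

Charge half of the edges of each share wire to each end. A main site then contributes $48m^2+24m$ vertices and $196m^2+12m$ edges. Any other site contributes $20m^2+12m$ vertices and $82m^2+6m$ edges. Thus there are at most five edges per vertex.

**Lemma A.2.** *With $\Gamma=3\sum|B_{xx'}|+W\kappa$,*
$$\mathrm{mc}(G)=\mathrm{gon}_k(G)=m^2(\Gamma-1),\qquad\mathrm{sdp}(G)=\mathrm{sdp}(H)=\mathrm{mc}(H)=m^2(\Gamma+1).$$

*Proof.* Assign unit vectors to the vertices, and write the vector of $(x,\sigma,\iota)$ as $c_{x\iota}+\sigma d_{x\iota}$. Expanding the cut objective gives
$$3m^2\sum|B_{xx'}|+\sum B_{xx'}\langle d_{x\iota},d_{x'\iota'}\rangle-\Big(\sum|B_{xx'}|\langle c_{x\iota},c_{x'\iota'}\rangle+\sum_{x,\iota}\Lambda_x\|c_{x\iota}\|^2\Big),$$
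where the second and third sums run over terms and their index pairs. The bracket is nonnegative by diagonal dominance.

Choose $\omega$ and signs $\sigma_x$ uniformly and independently. Give each variable $x$ the vector of $(x,\sigma_x,\pi_x(\omega))$, multiplied by $\sigma_x$. The second sum above equals $m^2\,\mathbb E[q_\pm]$. Each of these assignments satisfies (1) if the original vectors do. This proves the upper bounds.

Conversely, given an assignment to the variables, give $(x,\sigma,\iota)$ the value $\sigma x$. The bracket vanishes and the objective is $m^2(3\sum|B_{xx'}|+q_\pm)$. This proves the lower bounds. ∎

### A.4 Indistinguishability

A *cell* is the set of vertices of one port, of one share, or of all auxiliary variables of one gadget. The *pattern* of a tuple is its list of cells.

A site is *heavy* for a tuple if the tuple includes a port vertex or auxiliary vertex at that site, or includes shares at that site with two different superscripts. Otherwise the site is *light*. This depends only on the pattern.

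**Fact 3.** *If a table contains a tuple with $h$ heavy sites in a copy of $G$ or $H$ that is a union of components of the input, then it contains at least $m^{2h}$ tuples.* Indeed, each $\omega\in\Omega$ gives an automorphism $(x,\sigma,\iota)\mapsto(x,\sigma,\iota+\pi_x(\omega))$. Two such maps that agree on the tuple have the same $\omega_u$ at every heavy site. Tables are invariant under automorphisms.

A *flip* is a set $F$ of ports and shares that contains

- exactly one end of the weak wire,
- both or neither of the ends of every strong wire, and
- an even number of the inputs of every gadget except one, the *odd gadget*.

For example, $\{s\}$ is a flip.

Write the auxiliary vertex $(p_a,\sigma,\iota)$ as $(\sigma a,\iota)$. Then $(a,\iota)$ is adjacent to an input vertex $(x_j,\sigma',\iota')$ with matching index exactly when $a_j\sigma'=-1$.

Define $\varphi_F$ to negate $\sigma$ on the vertices of the variables in $F$. In each even gadget, let it send $(a,\iota)$ to $(a\circ\chi,\iota)$, where $\chi\in\mathcal E$ is negative exactly at the inputs in $F$. Let it fix all other vertices. This involution preserves cells. It carries the weights of $G$ to those of $H$ on all pairs that avoid the auxiliary vertices of the odd gadget.

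**Lemma A.3.** *Let $F$ be a flip with its odd gadget at $u$. Suppose that some path from $u$ to $v$ consists of sites that are light for a tuple $t$. Then there is a flip $F'$ with its odd gadget at $v$ and $\varphi_{F'}(t)=\varphi_F(t)$.*

*Proof.* It suffices to treat one link $\ell=uv$. The tuple uses at most one share superscript at $u$ and at most one at $v$. Choose $j$ different from both.

Toggling a port of a main site, or both ends of a wire, changes the parity of exactly the two gadgets that it connects. Toggle ports at $u$ to make the port gadget of $(u,\ell)$ odd. Then toggle $s^j_{u\ell}$ and $s^j_{v\ell}$. The map changes only on these two shares and on port and auxiliary vertices at $u$ and $v$. None of these occurs in $t$. ∎

Taking $t$ empty shows that every site carries the odd gadget of some flip.

Now let $J$ and $J'$ be inputs on the same vertex set. Each is the disjoint union of a common graph and several *blocks*. Every block is a copy of $G$ in one input and of $H$ in the other. Each vertex of the common graph counts as its own cell.

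**Lemma A.4.** *Suppose that the runs of a tuple network on $J$ and $J'$ satisfy one of the following conditions.*

1. *$\Sigma=K$, and every tuple of every table has at most $\tau$ heavy sites in each block.*
2. *$\Sigma$ has a cycle $Q$ with at least $3\cdot2^{R+1}$ sites. Every tuple of every table has at most three heavy sites in each block. At most $R$ tables contain, in either run, a tuple with three heavy sites in some block.*

*Then, for every table and every pattern, the two runs give the same multiset of values on the tuples of that pattern.*

*Proof.* We assign a rank $r$ to each table. For a set $Z$ of heavy sites, we define a set $\beta_r(Z)$ of sites outside $Z$ where the odd gadget may be placed.

In case 1, all ranks are zero. By the Seymour–Thomas theorem [19], a graph of treewidth $\tau$ has a map $\beta_0$ that assigns to each set $Z$ of at most $\tau$ vertices a component of the graph minus $Z$, with $\beta_0(Z')\subseteq\beta_0(Z)$ whenever $Z\subseteq Z'$. For the doubled triangle and $K_5$, this is simply the complement of $Z$.

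In case 2, call the at most $R$ exceptional tables *critical*. The rank of a table is the number of critical tables before it. Let $\beta_r(Z)$ be the union of the components of $Q-Z$ with at least $2^{r+1}-1$ sites. This is nonempty for $|Z|\le3$ and $r\le R$, and it shrinks as $r$ or $Z$ grows.

*Extension property.* Consider an aggregation of rank $r$ whose source has rank $r'$. Let $Z\subseteq Z'$, where $Z'$ is the heavy set, in some block, of a tuple contained in the source in either run. We claim that every site of $\beta_r(Z)$ is joined in $\Sigma-Z$ to a site of $\beta_{r'}(Z')$.

In case 1, this holds because $\beta_0(Z)$ is connected. In case 2, it is immediate if $Z\cap Q=Z'\cap Q$. It also holds if $|Z\cap Q|\le1$, since $Q-Z$ is then connected. Otherwise $|Z\cap Q|=2$ and $|Z'\cap Q|=3$, so the source is critical and $r'\le r-1$. Deleting one site from a path with at least $2^{r+1}-1$ sites leaves a subpath with at least $2^r-1\ge2^{r'+1}-1$ sites. This proves the claim.

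Call a map $\psi$ *$r$-admissible* for $t$ if it fixes the common graph and acts on each block as some $\varphi_F$ whose odd gadget lies in $\beta_r(Z)$, where $Z$ is the heavy set of $t$ in that block. We prove by induction along the network that
$$T^J(t)=T^{J'}(\psi(t)) \tag{8}$$
whenever $T$ has rank $r$ and $\psi$ is $r$-admissible for $t$.

For the input table, (8) holds because $t$ avoids the auxiliary vertices of all odd gadgets. For a join, $\psi$ is also admissible for every list of coordinates of $t$, at every rank up to $r$. So $f$ receives the same arguments in both runs.

For an aggregation from a table $T'$ of rank $r'$, split the extensions $t'$ by pattern. Ignore a pattern if $T'$ contains no corresponding tuple in either run. For each remaining pattern, the extension property and Lemma A.3 give a single map $\psi'$ with $\psi'(t)=\psi(t)$ that is $r'$-admissible for all $(t,t')$ with $t'$ of that pattern. This map permutes those $t'$. By induction, it matches their values in the two runs. Taking the union over patterns proves (8).

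Finally, if a pattern occurs in a table in either run, one map is admissible for all tuples of that pattern. It permutes them, so (8) proves the lemma. ∎

### A.5 Proofs of the lower bounds

**Proof of Theorem 2.2.** Lemma A.2 gives part 1 with $\varepsilon=2/(\Gamma+1)$, which does not depend on $m$.

By Fact 3, every tuple in the runs on $G$ and $H$ has at most $\tau$ heavy sites. By Lemma A.4, a readout has the same value on both graphs. Validity on $H$ makes this value at least $\mathrm{mc}(H)=\mathrm{sdp}(G)$.

Since $\tau\le k-1$, each tuple also avoids the auxiliary vertices of some site gadget. Take the vectors of Lemma A.1(2) and give $(x,\sigma,\iota)$ the vector $\sigma x$. The resulting Gram matrix $X$ has value $\mathrm{sdp}(G)$, and its restriction to each tuple lies in the cut polytope. So the selection bound equals $\mathrm{sdp}(G)$, and no projection bound is smaller. ∎

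**Proof of Theorem 2.3.** Subdivide one route of the doubled triangle so that it forms a cycle of $3\cdot2^{R+1}$ sites with its parallel route. Take the instance $J=G\sqcup H$. It has at most $144(3\cdot2^{R+1}+1)m^2\le2^{R+10}m^2$ vertices. By Lemma A.2,
$$\mathrm{mc}(J)=\mathrm{gon}_3(J)<\mathrm{sdp}(J)=2\,\mathrm{mc}(H).$$
Fact 3 gives condition 2 of Lemma A.4. Comparing $J$ with $H\sqcup H$ proves the claim for readouts.

For projections, compare $J$ with $H\sqcup G$, which is $J$ with its halves exchanged. The lemma shows that the $y_i$ have the same sum on both halves of $J$. It also shows that triples with a majority in $G$ carry the same total multiplier as triples with a majority in $H$.

Let $x$ be zero on $G$ and an optimal sign vector on $H$. Then $-n\lambda_{\min}(S)\ge-2x^\top Sx$. The terms in $y$ cancel, so the projection bound is at least
$$2\,\mathrm{mc}(H)+\sum\gamma_{t,b}\big(1+2x^\top A_{t,b}x\big).$$
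Here $x^\top A_{t,b}x=\sum_{p<q}b_pb_qx_{t_p}x_{t_q}$. This is zero if $t$ has a majority in $G$, and at least $-1$ otherwise. The two groups of triples carry equal total multiplier, so the sum is nonnegative. ∎

**Proof of Theorem 2.4.** The root bound $\mathrm{gon}_k$ is exact because it is exact on each copy.

At depth $d$, at least $M'=M-2d$ copies are untouched by branching. Treat $M'$ of them as blocks, and treat the rest of the contracted instance as the common graph. The maximum cut of the common graph plus the contraction constant is nonnegative, since the original weights are positive.

Every tuple has at most $\tau$ heavy sites in each block, both on this instance and after replacing its blocks by $H$. In case 1 this is Fact 3, and in case 3 it follows from the arity. In case 2, consider a triple that includes an edge. If the edge lies within one site, the triple meets at most two sites. If it joins two sites, both ends are shares, and only the site of the third vertex can be heavy. If the edge lies outside the block, at most one vertex of the triple is in the block.

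By Lemma A.4 and validity, a readout gives a node bound of at least $M'\,\mathrm{mc}(H)=M'\,\mathrm{sdp}(G)$.

For selection and projection, take the block-diagonal matrix formed by an optimal cut of the common graph and $M'$ copies of the matrix $X$ from the proof of Theorem 2.2. Its restriction to any tuple of a table lies in the cut polytope: sample the parts independently and multiply each by an independent uniform sign. This gives the same lower bound.

For $d\le\varepsilon M/4$, the node bound is therefore at least
$$(1-\varepsilon/2)M\,\mathrm{sdp}(G)=M\,\mathrm{mc}(G)+Mm^2\ge M\,\mathrm{mc}(G)+1.$$
No such node is pruned, so the tree has at least $2^{\varepsilon M/4}$ nodes. ∎

### A.6 Proof of Proposition 3.1

**Equal readouts.** View each vertex as a sign vector on a set of edges of $K$. Its cell is $u$ for a vertex $(u,a)$, and $f$ for a vertex $(f,\sigma)$. The *type* of a pair consists of its two cells and the products of its signs on common edges of $K$. Initial colors depend only on types. The number of pairs of each type in a row depends only on the cell of the row, and is the same in $G$ and $H$.

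Fix $(i,j)$ and let $l$ be uniform in a cell. For the sparse rule, we need only cells adjacent to the cell of $i$ or of $j$. We claim that the joint distribution of the types of $(i,l)$ and $(l,j)$ depends only on this cell and on the type of $(i,j)$, in the same way in both graphs.

If $l$ lies in the cell of $i$, then $i\circ l$ is uniform on $\mathcal E$, or on $\{\pm1\}$ for a cell $f$. Together with the type of $(i,j)$, it determines both types. The cell of $j$ is symmetric. In all other cases, the two types involve at most three coordinates of $l$, and these are independent and uniform under either parity. This proves the claim. By induction, the colors are the same function of the types in both graphs, so the readouts agree.

**Values for Q1.** In $H$, give $(f,\sigma)$ the sign $\sigma$ and give $(u,a)$ the sign $\frac12\sum_fa_f$. This cut has value $48$.

In $G$, the total weight is zero, and the objective depends only on the differences between the vectors of opposite vertices $(u,\pm a)$ and $(f,\pm1)$. Choosing random representatives as in Lemma A.2, we may assume that opposite vertices have opposite vectors. Let $z_f$ be the vector of $(f,+1)$. With the notation of (3), the objective is
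$$4\sum_{f=uv}\langle w_{uf}+w_{vf},z_f\rangle\le4\sqrt6\,\Big(24-\sum_{f=uv}\|w_{uf}-w_{vf}\|^2\Big)^{1/2}.$$
This is at most $48$, and orthonormal $z_f=w_{uf}=w_{vf}$ attain $48$. Under the triangle inequalities, (7) lowers the right side to $4\sqrt{120}=8\sqrt{30}$.

**Values for Q2.** Both graphs have $320$ edges. In $H$, the signs $\frac12\sum_fa_f$ have correlation $-\frac14$ across a uniformly random edge. They therefore cut $200$ edges.

In $G$, the vertices $(u,a^u)$ from Step 4 of Lemma A.1 form a random copy of $K_5$. Deleting two vertices $u,v$ leaves $K_5$ connected, so the only constraints on $\xi$ at the seven edges meeting them are the parities at $u$ and $v$. Hence the random clique contains each edge of $G$ with probability $1/32$. Also, every solution on $K_5$ pulls back to $G$ with $32$ times its value. Therefore $\mathrm{sdp}(G)=32\cdot\frac{25}4=200$ and $\mathrm{gon}_5(G)=\mathrm{mc}(G)=32\cdot6=192$. ∎
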